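# Sparse Group Regression: Exact Minimax Error under Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for the Sparse Group Lasso (SGL) depend on the design through the inverse square of a restricted eigenvalue. Their order in the sample size and the sparsity is now understood, but the best achievable dependence on the design has remained open. We determine it up to a factor $1+o(1)$ for every design with bounded sparse eigenvalues, in the regime where locating the active groups is the dominant cost. This regime includes all fixed group sizes, and hence ordinary sparse regression. The minimax error is the value of an explicit knapsack problem, governed by the smallest eigenvalues of Gram submatrices on a few groups. A refinement of SGL attains it under sub-Gaussian noise, in polynomial time when groups have fixed size and correlations have short range. For autoregressive correlation $\rho$ between groups, the minimax error is $\max\{1,1/(2-2\rho)\}$ times that of an orthogonal design. At $\rho=1/2$, every tuning of SGL loses a factor of at least nine.

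**Keywords:** Sparse Group Lasso, correlated design, minimax risk, sharp constants

## 1 Introduction

Spatial data sets often record a few variables at each of many locations. Only some locations, and only some variables at those locations, matter for a given response. Measurements at neighboring locations are also strongly correlated. One would like to know how much this correlation costs.

Chatterjee, Steinhaeuser, Banerjee, Chatterjee and Ganguly [6] analyzed the *Sparse Group Lasso* (SGL) for such data. Suppose there are $T$ groups of size $m$, and the parameter has $s$ nonzero entries in $g$ groups. Their main result, Theorem 2 with Corollary 1, has leading term of order $\sigma^2s(m+\log (Tm))/(n\kappa^2)$ for the squared error, where $\kappa$ is the restricted curvature. Cai, Zhang and Zhou [5] and Li, Zhang and Yin [12] later established the minimax order $\sigma^2\{g\log(eT/g)+s\log(egm/s)\}/n$. The upper bound in [12] keeps the factor $\kappa^{-2}$, which is absent from the lower bound.

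Exact constants are known for uncorrelated covariates. The constant is 2 for sparse vectors under orthogonal [7] and isotropic Gaussian designs [14, 8], and for mutually orthogonal groups of bounded size [4]. Thresholding a debiased Lasso gives upper bounds for some correlated designs, which are sharp in the isotropic case [9]. Both [4] and [8] leave general designs open.

This paper makes three contributions.

1. We find the exact asymptotic minimax error for each design with bounded sparse eigenvalues, when the term $g\log(T/g)$ dominates the rate (Theorem 1). To our knowledge, this is new even for $m=1$.
2. We attain this error in polynomial time for fixed group size and short-range correlation (Theorem 2).
3. We evaluate it for two spatial models, and show that no tuning of SGL removes the factor $\kappa^{-2}$ (Corollary 2 and Proposition 1).

Several ideas are borrowed. Screening small connected sets of covariates comes from graphlet screening [10], which treats variable selection with sparse Gram matrices. We also use weighted model penalties [3], forward-backward search [17], debiased linear functionals [16, 9], and the spike prior of [14]. The main new step is Lemma 2, which shows that collective effects of many weak correlations can occur on only a few supports. Its proof adapts the fingerprint idea of the container method [11, 1, 13].

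Section 2 states the problem and defines the answer. Section 3 proves the main result, and Section 4 treats computation. Section 5 gives examples, and Section 6 concludes.

## 2 Problem Statement

We observe
$$y=X\theta^*+w, \tag{2.1}$$
where $X\in\mathbb R^{n\times p}$ is fixed and the $p=Tm$ coordinates form groups $G_1,\dots,G_T$ of size $m$. For a set $S$ of coordinates, let $\mathcal G(S)$ be the set of groups it meets, and put $\gamma(S)=|\mathcal G(S)|$. Sets are *group-disjoint* if no group meets two of them. Given $1\le g\le s\le gm$ with $g<T$, define
$$\mathcal F_r=\{S:\gamma(S)\le rg,\ |S|\le rs\},\qquad L=\log(T/g),\qquad H=gL .$$
Let $\Theta_r$ consist of the vectors with support in $\mathcal F_r$. We estimate $\theta^*\in\Theta_1$ in the Euclidean norm $\|\cdot\|$.

**The design functional:** Let $\Gamma=X^TX/n$, with principal submatrices $\Gamma_S$, and put $a(S)=1/\lambda_{\min}(\Gamma_S)$. Define
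$$h(i,j)=\max\Big\{\log_+(N/g)\,\min_{l\le N}a(S_l)\Big\}. \tag{2.2}$$
The maximum is over $N$ and over nonempty group-disjoint sets $S_1,\dots,S_N$ with $\gamma(S_l)\le i$ and $|S_l|\le j$. Thus $h$ rewards small sets that are both poorly conditioned and plentiful. Let
$$R=R(\Gamma)=2\max\Big\{\sum_b h(i_b,j_b):\ \sum_b i_b\le g,\ \sum_b j_b\le s\Big\}, \tag{2.3}$$
where the maximum is over finite lists of pairs of positive integers. We will prove that the minimax error is $(1+o(1))\sigma^2R/n$.

## 3 Exact Minimax Error

### 3.1 Formulation

Limits are taken as $n\to\infty$, and $T,m,g,s,\sigma,X$ may depend on $n$. Divide (2.1) by the noise level $\sigma$, and set $A=X/\sqrt n$ and $\theta=\sqrt n\,\theta^*/\sigma$. In the proofs the model is therefore
$$y=A\theta+\xi,$$
and the target error is $R$.

Let $S^*$ be the support of $\theta$, and let $P_S$ project onto the span of the columns in $S$. We write $u_S$ for $u$ with its entries outside $S$ set to zero. "With high probability" (whp) means with probability tending to one, uniformly over $\Theta_1$. Constants $C$ depend only on $\kappa$ and $K$ below. The symbols $O$ and $o$ may depend on all fixed tuning constants.

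### 3.2 Assumptions on Sparsity, Design and Noise

**(A1)** $s\log(egm/s)=o(H)$.

**(A2)** There are constants $0<\kappa\le K$ such that, for every fixed $r$ and all large $n$, the spectrum of $\Gamma_S$ lies in $[\kappa,K]$ for all $S\in\mathcal F_r$.

**(A3)** $\mathbb P(|\langle v,w\rangle|\ge x)\le2e^{-x^2/(2\sigma^2)}$ for all unit vectors $v$ and all $x>0$.

Condition (A1) implies $L\to\infty$ and $s=o(H)$. It holds for every $s$ if $m=o(L)$, and for bounded $s/g$ if $\log(em)=o(L)$. Condition (A2) allows any fixed condition number. It gives $2H/K\le R\le2H/\kappa$. Condition (A3) is the noise assumption of [6], and permits dependent noise.

We use two counting facts, for fixed $r$.

**(C1)** We have $\log|\mathcal F_r|\le(r+o(1))H$. The number of sets of at most $xg$ groups is at most $(T/g)^{xg}(1+g/T)^T\le e^{xH+g}$.

**(C2)** Within a given collection of $ge^{o(L)}$ groups, there are $e^{o(H)}$ sets of at most $rg$ groups, and $e^{o(H)}$ integer vectors $v\in\Theta_r$ with $\|v\|^2\le rH$.

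For (C2), the groups can be chosen in $e^{o(L)rg}$ ways, and the coordinates in at most $(egm/s)^{rs}$ ways. For every fixed $x>0$, the number of choices of values is at most $e^{xrH}(\sum_{j\in\mathbb Z}e^{-xj^2})^{rs}$.

Fix $\delta\in(0,1)$. Applying (A3) on a fine net of the unit sphere in the range of $P_S$ gives, for $x\geq 0$ and a constant $C_\delta$,
$$\mathbb P\big(\|P_S\xi\|^2>2(1+\delta/8)x\big)\le e^{C_\delta|S|-x}. \tag{3.4}$$
In particular, whp,
$$\max_{S\in\mathcal F_2}\|P_S\xi\|^2\le9H,\qquad \|P_{S^*}\xi\|^2\le\delta^2H. \tag{3.5}$$

### 3.3 Analysis of Sparse Group Lasso

Our starting point is SGL with the norm
$$\Omega(u)=\frac{\|u\|_1}{\sqrt s}+\frac1{\sqrt g}\sum_t\|u_{G_t}\|.$$
Its rate is known [12]. We derive it under our assumptions because an intermediate inequality is needed later.

For $z\in\mathbb R^p$ and a fixed integer $r$, let $z^*=\max_{S\in\mathcal F_r}\|z_S\|$. Remove from $z$ the entries of size at most $z^*/\sqrt{rs}$. The $rg$ largest groups of what remains have fewer than $rs$ nonzero entries, so their joint norm is at most $z^*$. Every other group of what remains has norm at most $z^*/\sqrt{rg}$. Hence
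$$\langle z,u\rangle\le z^*\big(\|u\|+\Omega(u)/\sqrt r\big). \tag{3.6}$$
Taking $z=A^Tx$ for unit vectors $x$ gives $\|Au\|\le\sqrt K(\|u\|+\Omega(u)/\sqrt r)$.

Given $u$, let $S$ contain those of its $rs$ largest coordinates that lie in its $rg$ largest groups. Then $\|u_{S^c}\|\le\Omega(u)/\sqrt r$, and so $\|Au_{S^c}\|\le2\sqrt K\,\Omega(u)/\sqrt r$. Apply (A2) to $u_S$. Since $r$ is arbitrary, there is a sequence $\tau_n\to0$ with
$$\|u\|\le\kappa^{-1/2}\|Au\|+\tau_n\Omega(u)\quad\text{for all }u. \tag{3.7}$$
This is an inequality between support functions. It says that the Euclidean unit ball lies in the sum of $\{A^Tx:\|x\|\le\kappa^{-1/2}\}$ and $\tau_n$ times the dual ball of $\Omega$. For each $v$ we can therefore fix $x_v\in\mathbb R^n$ such that, for all $u$,
$$\|x_v\|\le\|v\|/\sqrt\kappa,\qquad |\langle x_v,Au\rangle-\langle v,u\rangle|\le\tau_n\|v\|\,\Omega(u). \tag{3.8}$$

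Let $\hat\theta_{SGL}$ minimize $\frac12\|y-Au\|^2+\lambda\Omega(u)$ with $\lambda=6\sqrt{KH}$, and put $e=\hat\theta_{SGL}-\theta$. Sparsity gives $\Omega(\theta)-\Omega(\theta+e)\le4\|e\|-\Omega(e)$. On (3.5), the optimality condition and (3.6) with $r=1$ yield
$$\|Ae\|^2+\tfrac\lambda2\Omega(e)\le\tfrac92\lambda\|e\|.$$
Thus $\Omega(e)\le9\|e\|$, and (3.7) gives $\|e\|\le18\lambda/\kappa$ for large $n$. Let $\theta^0$ be a nearest point to $\hat\theta_{SGL}$ in $\Theta_1$. Its error is at most $2\|e\|$. Using (3.5) once more, we obtain the following.

**Lemma 1** *Whp, $\|\theta^0-\theta\|^2\le CH$ and $\|y-A\theta^0\|^2\le\|\xi\|^2+CH$.*

### 3.4 Analysis of the Refined Estimator

The analysis has four parts. We (i) build a dictionary of small connected sets, (ii) decompose a sparse vector into isolated clusters and a remainder with few possible supports, (iii) bound the clusters left by a local search, and (iv) estimate the remainder.

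After $\delta$, we fix constants in the following order:

- $r=\lceil C_0/\delta\rceil$, with $C_0=C_0(\kappa,K)$ specified in Section 3.4.3;
- a positive $\epsilon\le\min\{\delta^2/r,\ \delta\sqrt\kappa/7\}$;
- any sufficiently large integer $J$;
- any sufficiently small $\eta>0$.

Put $k=\min\{m,\lceil rs/(\epsilon g)\rceil\}$. Then $s/g\le k=O(s/g)$ and $k\log(em/k)=o(L)$. Let $\mathcal Z$ be the set of integer vectors $v\in\Theta_r$ with $\|v\|^2\le rH$.

**3.4.1 The Dictionary:** Call a set *short* if it lies in one group and has at most $k$ elements. Suppose $v\in\Theta_{O(1)}$ and $\|v\|^2/x^2=O(g)$. Then
$$\#\{t:\ \|(\Gamma v)_S\|\ge x\text{ for some short }S\subset G_t\}\le K^2\|v\|^2/x^2. \tag{3.9}$$
Otherwise, take $\lfloor K^2\|v\|^2/x^2\rfloor+1$ such sets in distinct groups. Their union with the support of $v$ lies in $\mathcal F_{O(1)}$ and violates (A2).

Join two distinct groups by an edge if they contain short sets $S,S'$ with $\|\Gamma_{S',S}\|_{op}>\eta$. Apply (3.9) with $x=\eta/2$ to a $1/2$-net of the unit sphere on each $k$-subset of a group. This bounds every degree by
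$$4K^2\eta^{-2}5^k\binom mk=e^{o(L)}.$$
Distances between groups refer to this graph.

The dictionary $\mathcal D$ consists of the nonempty sets $S$ such that $\mathcal G(S)$ is connected, $\gamma(S)\le J$, and each $S\cap G_t$ is short. Each group meets $e^{o(L)}$ members of $\mathcal D$.

The *type* of $S$ is $(\gamma(S),|S|,\lfloor a(S)/\delta\rfloor)$. Let $N(S)$ be the number of members of $\mathcal D$ with that type. Define
$$\ell(S)=\log_+\frac{N(S)}g,\qquad \omega(S)=H\Big(\frac{\gamma(S)}g+\frac{|S|}s\Big),\qquad c(S)=2\ell(S)+4\delta\,\omega(S).$$
There are $O(k)=e^{o(L)}$ types. Hence
$$\ell(S)\le(1+o(1))L,\quad \omega(S)\ge L,\quad |S|=o(\omega(S)),\quad \sum_{S\in\mathcal D}e^{-\ell(S)}\le ge^{o(L)}. \tag{3.10}$$
From the sets with the type of $S$, we can greedily extract $N(S)e^{-o(L)}$ group-disjoint ones. Each has $a(\cdot)\ge a(S)-\delta$. For large $n$ it follows that
$$a(S)\ell(S)\le h(\gamma(S),|S|)+2\delta L. \tag{3.11}$$

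**3.4.2 Decomposition of a Sparse Vector:** This step is deterministic. Let $\mathcal I$ be a set of at most $rg$ groups. Let $W\in\mathcal F_r$, and let $\Delta$ be supported on $W$ with $\|\Delta\|^2\le rH$.

For a component $b$ of the graph induced on $\mathcal G(W)$, let $S_b$ be its coordinates in $W$, and put
$$\Delta_b=\Delta_{S_b},\qquad f_b=\big(\Gamma(\Delta-\Delta_b)\big)_{S_b}. \tag{3.12}$$
Call $b$ *quiet* if $S_b\in\mathcal D$, $b\cap\mathcal I=\emptyset$ and $\|f_b\|\le\epsilon\sqrt L$. The *remainder* is the set of groups in all other components. We show that, given $\mathcal I$, few remainders are possible.

Call a group *heavy* if $|W\cap G_t|>k$ or $\|\Delta_{G_t}\|^2>rL/\epsilon$. At most $2\epsilon g$ groups are heavy. Let $\mathcal I_0$ contain the groups of $W$ that are heavy or belong to $\mathcal I$. Form $\mathcal I_1$ by sampling each other group of $W$ independently with probability $q=\epsilon/r$. Set
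$$v=q\sum_{t\in\mathcal I_0}\Delta_{G_t}+\sum_{t\in\mathcal I_1}\Delta_{G_t},$$
so that $\mathbb Ev=q\Delta$ and $\|v\|\le\|\Delta\|$. *Mark* a group $t$ of $W$ if $t\in\mathcal I_0\cup\mathcal I_1$ or $\|(\Gamma v)_{W\cap G_t}\|\ge2\eta\sqrt L$.

We claim that each group of the remainder is within distance $J$ of a marked group with probability at least $1-q$. Let $b$ be its component.

*Case 1: $b$ has more than $J$ groups.* At least $J$ of them are within distance $J$ of the given group. The failure probability is at most $(1-q)^J$, which is at most $q$ for large $J$.

*Case 2: $b$ has at most $J$ groups and meets $\mathcal I_0$.* Then $b$ contains a marked group, and its diameter is less than $J$.

*Case 3: $b$ has at most $J$ groups and avoids $\mathcal I_0$.* Then $S_b\in\mathcal D$, and since $b$ is not quiet, $\|f_b\|>\epsilon\sqrt L$. Put $u=f_b/\|f_b\|$ and
$$Z=\langle u,\Gamma(v-v_{S_b})\rangle .$$
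Its mean is $\mu=q\|f_b\|>q\epsilon\sqrt L$. Apart from a constant, $Z$ is a sum of independent Bernoulli variables with coefficients $\langle u,\Gamma\Delta_{G_t}\rangle$, for groups $t$ of $W$ outside $\mathcal I_0\cup b$. These groups are not heavy and are not adjacent to $b$. Each coefficient therefore has size at most
$$\beta=\eta\sqrt{J}\sqrt{rL/\epsilon}.$$
If no group of $b$ is marked, then $v_{S_b}=0$ and $|Z|\le2\eta\sqrt{JL}\le2\beta$.

Take $\eta$ small enough that $4\beta\le\mu$, and let $V=\operatorname{Var}Z$. Chebyshev's inequality and the Berry–Esseen theorem give, respectively, the two bounds in
$$\mathbb P(|Z|\le2\beta)\le\min\Big\{\frac{4V}{\mu^2},\frac{4\beta}{\sqrt V}\Big\}\le4(\beta/\mu)^{2/3}.$$
Since $\beta/\mu\le\eta\sqrt{rJ/\epsilon}/(q\epsilon)$, this is at most $q$ for small $\eta$. The claim follows.

Call a group of the remainder *missed* if it is farther than $J$ from every marked group. The expected number of sampled groups plus missed groups is at most $2qrg=2\epsilon g$. Fix an outcome for which this bound holds.

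Round $v$ toward zero to get $v'\in\mathcal Z$. Then $\|(\Gamma(v-v'))_W\|^2\le K^2rs=o(H)$. So, with at most $\epsilon g$ exceptions, each marked group outside $\mathcal I_0\cup\mathcal I_1$ contains a short set $S$ with
$$\|(\Gamma v')_S\|\ge\eta\sqrt L. \tag{3.13}$$
Let $\mathcal X$ collect the heavy, sampled, missed and exceptional groups. Then $|\mathcal X|\le5\epsilon g$, and the remainder can be specified in three steps.

1. Specify $\mathcal X$. By (C1), there are at most $e^{5\epsilon H+g}$ choices.
2. Specify $v'$, which is supported on $\mathcal I\cup\mathcal X$. By (C2), there are $e^{o(H)}$ choices.
3. Take $\mathcal I$, $\mathcal X$, and all groups containing a short set that satisfies (3.13). By (3.9), these are $O(g)$ groups. Their $J$-neighborhood has $ge^{o(L)}$ groups and contains the remainder. By (C2), it has $e^{o(H)}$ subsets of size at most $rg$.

Let $\mathcal L(\mathcal I)$ be the family of all sets obtainable in these three steps. We have proved the following.

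**Lemma 2** *For large $n$, $|\mathcal L(\mathcal I)|\le e^{6\epsilon H}$. This family does not depend on $(W,\Delta)$, and it contains the remainder of every such pair.*

**3.4.3 Local Search:** For $\mathcal E\subset\mathcal D$, define
$$Q(\mathcal E)=\|y-P_{\cup\mathcal E}\,y\|^2+\sum_{S\in\mathcal E}c(S).$$
Start with a partition of the support of $\theta^0$ into at most $g+s/k\le2g$ short sets. Allow two moves:

- add one member of $\mathcal D$;
- delete all members of $\mathcal E$ in one component of $\mathcal G(\cup\mathcal E)$.

Continue while some move lowers $Q$ by at least 1. At termination, let $\bar\theta$ be the least squares fit on $\cup\mathcal E$, and put
$$\Delta=\theta-\bar\theta,\qquad W=S^*\cup\bigcup\mathcal E,\qquad \hat{\mathcal I}=\mathcal G(\cup\mathcal E).$$
Since no addition is accepted,
$$\|P_S(A\Delta+\xi)\|^2\le c(S)+1\qquad(S\in\mathcal D). \tag{3.14}$$

*Size of the error.* For each $\mathcal E\subset\mathcal D$, apply (3.4) to $S^*\cup\bigcup\mathcal E$ with $x=H+\sum_{\mathcal E}(\ell+\delta\omega)$. By (3.10), the failure probabilities sum to at most
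$$e^{C_\delta s-H}\prod_{S\in\mathcal D}\big(1+e^{-\ell(S)-\delta L/2}\big)=o(1).$$
Also $2(1+\delta/8)(\ell+\delta\omega)\le2\ell+3\delta\omega$. So whp, for every $\mathcal E$ and its associated $W$ and $\Delta$,
$$\|P_W\xi\|^2\le3H+\sum_{\mathcal E}(c-\delta\omega). \tag{3.15}$$
The identity $\|A\Delta+\xi\|^2-\|\xi\|^2=\|A\Delta+P_W\xi\|^2-\|P_W\xi\|^2$ now gives
$$Q(\mathcal E)-\|\xi\|^2\ge\|A\Delta+P_W\xi\|^2+\delta\sum_{\mathcal E}\omega-3H .$$

At the start, $\sum\omega\le3H$. Since $c\le8\omega$, Lemma 1 shows that the left side is initially at most $CH$. Hence the search makes at most $CH$ moves, and $\sum_{\mathcal E}\omega\le CH/\delta$ throughout. By (3.15) and (A2), $W\in\mathcal F_{C_0/\delta}$ and $\|\Delta\|^2\le C_0H/\delta$, where $C_0$ depends only on $\kappa,K$. This is the constant that defines $r$.

*False selections.* Call $S\in\mathcal D$ *noisy* if some $S'\in\mathcal D$ containing $S$ has $\|P_{S'}\xi\|^2>2\ell(S)+3\delta L$. There are $e^{o(L)}$ choices of $S'$, each of size $o(L)$. By (3.4) with $x=\ell(S)+\delta L$ and (3.10), the expected number of noisy sets is $o(g)$. Whp there are at most $\epsilon g/J$ of them.

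Apply the decomposition with $\mathcal I=\mathcal G(S^*)$. A quiet component $b$ is then a component of $\mathcal G(\cup\mathcal E)$, and $\Delta_b=-\bar\theta_{S_b}$. The residual is orthogonal to the columns in $S_b$. This has two consequences. First,
$$\|A\Delta_b\|\le\|P_{S_b}\xi\|+\epsilon\sqrt{L/\kappa}.$$
Second, deleting $b$ raises the residual sum of squares by at most $\|A\Delta_b\|^2$.

Choose $S\in\mathcal E$ inside $S_b$. If $S$ were not noisy, rejection of this deletion would imply
$$\sqrt{2\ell(S)+4\delta L-1}\le\sqrt{2\ell(S)+3\delta L}+\epsilon\sqrt{L/\kappa}.$$
For large $n$ the first two square roots differ by at least $\delta\sqrt L/6$, which contradicts the choice of $\epsilon$.

Thus every quiet component contains a noisy set, and together these components have at most $\epsilon g$ groups. So $\hat{\mathcal I}$ consists of a subset of a member of $\mathcal L(\mathcal G(S^*))$ and at most $\epsilon g$ further groups. By Lemma 2 and (C1), there are at most $e^{8\epsilon H}$ such sets.

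*Energy of isolated clusters.* Let $S_b\in\mathcal D$ be any group-disjoint subsets of $S^*$, with $\Delta_b,f_b$ defined by (3.12). By (3.14),
$$\|A\Delta_b\|\le\sqrt{c(S_b)+1}+\kappa^{-1/2}\big(\|(A^T\xi)_{S_b}\|+\|f_b\|\big).$$
Moreover, $\|\Delta_b\|\le\sqrt{a(S_b)}\,\|A\Delta_b\|$. The pairs $(\gamma(S_b),|S_b|)$ are feasible in (2.3), and $\sum_b\omega(S_b)\le2H$. So (3.11) gives
$$\sum_b a(S_b)(c(S_b)+1)\le R+C\delta H.$$
By (3.5), $\sum_b\|(A^T\xi)_{S_b}\|^2\le K\delta^2H$. Minkowski's inequality now yields part (c) below.

**Lemma 3** *Whp the following hold.*

*(a) $W\in\mathcal F_r$ and $\|\Delta\|^2\le rH$.*

*(b) $\hat{\mathcal I}$ belongs to a nonrandom family of at most $e^{8\epsilon H}$ sets, each with at most $rg$ groups.*

*(c) For all group-disjoint $S_b\in\mathcal D$ contained in $S^*$ with $\sum_b\|f_b\|^2\le\delta^2H$, we have $\sum_b\|\Delta_b\|^2\le R+C\delta H$.*

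**3.4.4 Estimating the Remainder:** Let $\mathcal V(\mathcal I)$ contain the vectors of $\mathcal Z$ supported on some member of $\mathcal L(\mathcal I)$. By (C2), $|\mathcal V(\mathcal I)|\le e^{7\epsilon H}$. With $x_v$ as in (3.8), define
$$\hat v\in\operatorname*{argmin}_{v\in\mathcal V(\hat{\mathcal I})}\big\{\|v\|^2-2\langle x_v,y-A\bar\theta\rangle\big\},\qquad \hat\theta=\bar\theta+\hat v. \tag{3.16}$$
If $|\hat{\mathcal I}|>rg$, set $\hat v=0$.

By Lemma 3(b), whp all candidates lie in a nonrandom set of size at most $e^{15\epsilon H}$. A union bound with (A3) gives $|\langle x_v,\xi\rangle|\le\sqrt{32r\epsilon/\kappa}\,H$ on that set, whp. Since $\Omega(\Delta)\le2\sqrt r\|\Delta\|$, the bias in (3.8) is $o(H)$. The criterion in (3.16) therefore differs from $\|\Delta-v\|^2-\|\Delta\|^2$ by at most $C\delta H$, uniformly over the candidates.

Now apply the decomposition with $\mathcal I=\hat{\mathcal I}$. Its quiet components have $S_b\subset S^*$. There are at most $g$ of them, so $\sum_b\|f_b\|^2\le\epsilon^2H$. Restrict $\Delta$ to the remainder and round toward zero. By Lemma 2, the resulting vector $v^\circ$ is a candidate. By Lemma 3(c), $\|\Delta-v^\circ\|^2\le R+C\delta H+rs$. Comparing $\hat v$ with $v^\circ$ proves the next lemma.

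**Lemma 4** *Whp, $\|\hat\theta-\theta\|^2\le R+C\delta H$.*

### 3.5 Lower Bound

Let $\xi\sim N(0,I_n)$, and fix $\alpha\in(0,1)$. Take an optimal list in (2.3). For each entry $b$, take an optimal collection in (2.2), with $N_b$ sets and minimum $a$-value $a_b$. Discard the entries with $\log(N_b/g)<\alpha L$. This loses at most $2\alpha H/\kappa$ from $R$.

Process the other entries in increasing order of $N_b$. From collection $b$, retain $n_b=\lfloor N_b/(2g)\rfloor$ sets that avoid all groups used earlier. This is possible because earlier choices occupy at most $\sum_{b'}i_{b'}n_{b'}\le N_b/2$ groups, and each group meets at most one set of the collection. Uniformly in $b$, we have $\log n_b\sim\log(N_b/g)\to\infty$.

On each retained set choose an eigenvector $u_{b,l}$ for the least eigenvalue, scaled so that
$$\|u_{b,l}\|^2=t_b:=2(1-\alpha)a_b\log n_b .$$
Then $\|Au_{b,l}\|^2\le2(1-\alpha)\log n_b$. Put $\theta=\sum_bu_{b,I_b}\in\Theta_1$, where the $I_b$ are independent and uniform.

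Fix $b$ and condition on the other indices. Let $\mathbb P_l$ be the law of the data when $I_b=l$, and let $\mathbb P_0$ be the law with term $b$ removed. Under $\mathbb P_l$, the log likelihood ratio is normal with mean $\|Au_{b,l}\|^2/2$ and variance $\|Au_{b,l}\|^2$. Hence $d\mathbb P_l/d\mathbb P_0\le n_b^{1-\alpha/2}$ with probability $1-o(1)$.

Let $z$ be the restriction of an arbitrary estimator to the retained sets of collection $b$. Let $E_l$ be the event $\|z-u_{b,l}\|^2\le(1-\alpha)t_b$. On $E_l$ we have $\|z\|^2\le4t_b$ and $\langle z,u_{b,l}\rangle\ge\alpha t_b/2$. The vectors $u_{b,l}$ are orthogonal, so at most $16/\alpha^2$ of these events occur together. Changing measure to $\mathbb P_0$ gives
$$\frac1{n_b}\sum_l\mathbb P_l(E_l)\le o(1)+16\alpha^{-2}n_b^{-\alpha/2}=o(1).$$
The collections use disjoint coordinates. The Bayes risk is therefore at least $(1-o(1))(1-\alpha)\sum_bt_b$. Letting $\alpha\downarrow0$ gives the following.

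**Lemma 5** *Under Gaussian noise, every estimator has maximal risk at least $(1-o(1))R$ on $\Theta_1$.*

### 3.6 Main Result

It remains to pass from probability to expectation. The least squares estimator over $\Theta_1$ has error at most $2\kappa^{-1/2}\max_{S\in\mathcal F_2}\|P_S\xi\|$. By (3.4), its fourth moment is $O(H^2)$.

Project $\hat\theta$ onto the ball of radius $6\sqrt{H/\kappa}$ around that estimator. On (3.5) the ball contains $\theta$, so projection does not increase the error. By Cauchy–Schwarz, the exceptional events contribute $o(H)$ to the risk. Since $R\ge2H/K$, renaming $\delta$ and undoing the normalization proves our main result.

**Theorem 1** *Assume (A1)–(A3). For every $\delta>0$ there is an estimator such that, for all large $n$,*
$$\sup_{\theta^*\in\Theta_1}\mathbb E\|\hat\theta-\theta^*\|^2\le(1+\delta)\frac{\sigma^2}{n}R(\Gamma).$$
*If $w\sim N(0,\sigma^2I_n)$, then*
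$$\inf_{\hat\theta}\sup_{\theta^*\in\Theta_1}\mathbb E\|\hat\theta-\theta^*\|^2=(1+o(1))\frac{\sigma^2}{n}R(\Gamma). \tag{3.17}$$

For comparison with restricted eigenvalue bounds, define
$$\kappa_*=\min_{\emptyset\ne S\in\mathcal F_1}\gamma(S)\,\lambda_{\min}(\Gamma_S)\ \ge\ \kappa .$$
Then $h(i,j)\le iL/\kappa_*$ for $i\le g$ and $j\le s$, so $R\le2H/\kappa_*$.

Suppose in addition that $m$ is fixed, $\Gamma$ has unit diagonal, and its off-diagonal entries tend uniformly to zero. Sets meeting at most $1/\kappa$ groups have least eigenvalue $1-o(1)$. Larger sets have $\gamma(S)\lambda_{\min}(\Gamma_S)\ge1$. Since $h(1,1)=L$, we get $R\sim2H$.

**Corollary 1** *Under (A1)–(A3), the minimax risk is at most*
$$(2+o(1))\frac{\sigma^2g\log(T/g)}{n\kappa_*}.$$
*For fixed $m$, unit diagonal, vanishing pairwise correlations and Gaussian noise, it equals $(2+o(1))\sigma^2g\log(T/g)/n$, however small the constant $\kappa$ is.*

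## 4 Optimization Method

SGL is a convex program, and projection onto $\Theta_1$ is a dynamic program over the groups. The graph and the dictionary can be built in polynomial time, with $|\mathcal D|\le T^{1+o(1)}$. The search may be stopped after $CH$ moves. Among the steps leading to Lemma 4, only (3.16) needs an exponential enumeration. We now replace it by one least squares fit.

Let $m$ be fixed, and let $C$ also depend on $m$. Take $\epsilon\le1/m$, so that $k=m$ and the graph has bounded degree. Let $\Gamma^\eta$ keep the off-diagonal group blocks of $\Gamma$ that have norm at most $\eta$, and set all other blocks to zero. We assume short-range correlation in the following sense.

**(A4)** There is a function $\nu$, with $\nu(\eta)\to0$ as $\eta\to0$, such that $\max_{S\in\mathcal F_{r'}}\|\Gamma^\eta_S\|_{op}\le\nu(\eta)$ for all fixed $\eta,r'$ and all large $n$.

Let $U$ and $U'$ be the coordinates of the groups within distance $J$ and $2J$ of $\hat{\mathcal I}$, respectively. On the event of Lemma 3, $U'\in\mathcal F_{O(1)}$. Define
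$$\tilde\Delta=\Gamma_{U'}^{-1}\big(A^T(y-A\bar\theta)\big)_{U'},\qquad \tilde\theta=\bar\theta+\tilde\Delta_U . \tag{4.18}$$
Its squared error is $\|(\tilde\Delta-\Delta)_U\|^2+\|\Delta_{U^c}\|^2$.

*Error on $U$.* We have
$$\tilde\Delta-\Delta_{U'}=\Gamma_{U'}^{-1}(A^T\xi)_{U'}+\Gamma_{U'}^{-1}(\Gamma\Delta_{U'^c})_{U'} .$$
The set $U'$ is determined by $\hat{\mathcal I}$ and has size $o(H)$. By Lemma 3(b) and (3.4), the first term has squared norm at most $C\epsilon H$ whp.

In the second term, replace $\Gamma$ by $M=\Gamma-\Gamma^\eta$. For small $\eta$, this changes the term by at most $C\nu(\eta)\|\Delta\|$, and $M_{U'}$ has spectrum in $[\kappa/2,2K]$. The vector $(M\Delta_{U'^c})_{U'}$ is supported at distance $2J$ from $\hat{\mathcal I}$. In the expansion
$$M_{U'}^{-1}=\frac1{2K}\sum_{j\ge0}\Big(I-\frac{M_{U'}}{2K}\Big)^j,$$
the terms with $j<J$ therefore contribute nothing on $U$. The others contribute at most $C(1-\kappa/(4K))^J\|\Delta\|$. For large $J$ and small $\eta$, we obtain $\|(\tilde\Delta-\Delta)_U\|^2\le C\delta H$.

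*Error off $U$.* For some $d\in\{1,\dots,J\}$, the part of $\Delta$ at distance exactly $d$ from $\hat{\mathcal I}$ has squared norm at most $rH/J$. Let $b$ range over the components of the graph induced on the groups of $W$ at distance greater than $d$. Their coordinate sets $S_b$ lie in $S^*$ and cover the support of $\Delta_{U^c}$.

Apart from layer $d$, each $b$ interacts with the rest of $W$ only through $\Gamma^\eta$. For large $J$ and small $\eta$, this gives
$$\Big(\sum_b\|f_b\|^2\Big)^{1/2}\le K\sqrt{rH/J}+2\nu(\eta)\sqrt{rH}\le\delta\sqrt H .$$
By Lemma 3(c), the components with at most $J$ groups contribute at most $R+C\delta H$.

Consider a component with $N>J$ groups. Cut a walk around a spanning tree into at most $3N/J$ segments of at most $J$ vertices. Intersecting these segments with $S^*$ covers $S_b$ by members of $\mathcal D$. By (3.14),
$$\|(A^T(A\Delta+\xi))_{S_b}\|^2\le C(1/J+\delta)NL .$$
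Also
$$\kappa\|\Delta_b\|\le\|(A^T(A\Delta+\xi))_{S_b}\|+\|(A^T\xi)_{S_b}\|+\|f_b\| .$$
These components have at most $g$ groups in total. Square and sum, using (3.5) and $J\ge1/\delta$. Their contribution is at most $C\delta H$, which proves the following.

**Theorem 2** *Let $m$ be fixed and assume (A1)–(A4). For every fixed $\delta>0$, the estimator (4.18), with suitable constants and rescaled to the original units, is computable in polynomial time and satisfies*
$$\sup_{\theta^*\in\Theta_1}\mathbb P\Big(\|\tilde\theta-\theta^*\|^2>(1+\delta)\frac{\sigma^2}nR(\Gamma)\Big)\to0 .$$

## 5 Spatially Correlated Designs

### 5.1 Random Designs

Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of the noise. Assume (A1), that $n/H\to\infty$, and that the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$.

For each $S$ and $|S|+x\le n$, the standard covariance bound [15, Section 4.7] gives $\|\Gamma_S-\Sigma_S\|_{op}=O(\sqrt{(|S|+x)/n})$ with probability at least $1-2e^{-x}$. A union bound shows that, for some slowly growing $r_n\to\infty$,
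$$\max_{S\in\mathcal F_{r_n}}\|\Gamma_S-\Sigma_S\|_{op}=o(1)\quad\text{whp}.$$
On this event (A2) holds and $R(\Gamma)\sim R(\Sigma)$. Theorem 1 then applies conditionally on $X$. The estimators do not need to know $\Sigma$.

Suppose also that $m$ is fixed and that block $(t,t')$ of $\Sigma$ has norm at most $\beta_{t-t'}$, for a fixed summable sequence $(\beta_d)$. The part of $\Gamma-\Sigma$ on diagonal blocks and edges has norm $o(1)$, because degrees are bounded. The other blocks of $\Sigma$ have norm at most $2\eta$. Hence (A4) holds with $\nu(\eta)=\eta+\sum_d\min\{2\eta,\beta_d\}$. For fixed $m$, this covers both examples below.

### 5.2 Two Covariance Models

Assume $g\to\infty$.

*Correlation between locations.* Let $\Sigma=(\rho^{|t-t'|})\otimes I_m$ with fixed $0<\rho<1$. Its spectrum lies in $[\kappa_\rho,1/\kappa_\rho]$, where $\kappa_\rho=(1-\rho)/(1+\rho)$. Singletons give $R\ge2H$. Pairs of corresponding coordinates in adjacent groups give $R\ge(1-o(1))H/(1-\rho)$.

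For the matching upper bound, we check that $\kappa_*\ge\min\{1,2(1-\rho)\}$. This is immediate for sets meeting one or two groups. For four or more groups, use $4\kappa_\rho\ge2(1-\rho)$. For three consecutive groups, the least eigenvalue is
$$1+\frac{\rho^2}2-\frac\rho2\sqrt{\rho^2+8}\ \ge\ \frac23(1-\rho),$$
because $(2+4\rho+3\rho^2)^2-9\rho^2(\rho^2+8)=4(1-\rho)^2(1+6\rho)$. The matrix of any other triple of locations is the entrywise product of the consecutive one with a correlation matrix. By Schur's product theorem, its least eigenvalue is no smaller.

*Correlation within locations.* Let $\Sigma=I_T\otimes\Sigma_0$, for a fixed positive definite $m\times m$ matrix $\Sigma_0$. Let $\phi_j$ be the least eigenvalue among its principal $j\times j$ submatrices. Then $h(i,j)=L/\phi_{\min(j,m)}$. Let $\psi$ be the least concave majorant of the points $(0,0)$ and $(j,1/\phi_j)$, $1\le j\le m$. The knapsack (2.3) has value $2L\{g\,\psi(s/g)+O(1)\}$.

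**Corollary 2** *In the setting of Section 5.1, with $g\to\infty$ and Gaussian noise, the minimax risks given $X$ in these two models are, respectively, $1+o_{\mathbb P}(1)$ times*
$$\frac{2\sigma^2g\log(T/g)}n\max\Big\{1,\frac1{2(1-\rho)}\Big\}\qquad\text{and}\qquad\frac{2\sigma^2g\log(T/g)}n\,\psi(s/g).$$

Thus autoregressive correlation has no first-order cost until $\rho$ exceeds $1/2$.

### 5.3 Comparison with Sparse Group Lasso

Take a fixed design with $\Gamma=(\rho^{|t-t'|})\otimes I_m$ and Gaussian noise. Assume (A1) and $g\to\infty$. Let $v$ equal $(-1)^t$ at the first coordinate of group $t$ for $t\le g$, and zero elsewhere. Since $\sum_{d\in\mathbb Z}(-\rho)^{|d|}=\kappa_\rho$, we have $\|\Gamma v\|\sim\kappa_\rho\sqrt g$.

Let $\theta=Hv$. Let $e$ be the error of SGL with penalty $\lambda_1\|u\|_1+\lambda_2\sum_t\|u_{G_t}\|$, for arbitrary $\lambda_1,\lambda_2\ge0$. We seek a lower bound, so we may assume $\|e\|^2\le2H/\kappa_\rho^2$. In particular $\|e\|=o(H)$. The optimality conditions for $z=A^T\xi-\Gamma e$ then give
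$$\|z\|_\infty\le\lambda_1+\lambda_2,\qquad \langle z,v\rangle\ge(1-o(1))(\lambda_1+\lambda_2)g .$$

Fix $\alpha\in(0,1)$, and choose $d$ with $\rho^{2d}<\alpha$. Consider the first coordinate of $A^T\xi$ in every $d$-th group. Given its predecessors, each is normal with variance at least $1-\rho^{2d}$. The number exceeding $\sqrt{2(1-\alpha)L}$ in absolute value therefore stochastically dominates a binomial variable whose mean divided by $g$ tends to infinity.

Only $O(g)$ coordinates of $\Gamma e$ exceed $\alpha\sqrt L$ in absolute value. Since $\alpha$ is arbitrary, $\lambda_1+\lambda_2\ge(1-o_{\mathbb P}(1))\sqrt{2L}$. Finally, $\langle A^T\xi,v\rangle=O_{\mathbb P}(\sqrt g)$, so
$$\|e\|\,\|\Gamma v\|\ge|\langle\Gamma e,v\rangle|\ge(1-o_{\mathbb P}(1))\,g\sqrt{2L}.$$
The noise events used here do not depend on the tuning.

**Proposition 1** *For this design there is $\theta^*\in\Theta_1$ such that SGL, with any data-dependent tuning, satisfies*
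$$\|\hat\theta_{SGL}-\theta^*\|^2\ge(2-o_{\mathbb P}(1))\Big(\frac{1+\rho}{1-\rho}\Big)^2\frac{\sigma^2g\log(T/g)}n .$$

The ratio to the minimax risk is asymptotically at least 9 at $\rho=1/2$ and at least 72 at $\rho=0.9$. It is unbounded as $\rho\to1$.

## 6 Conclusion

We have replaced the restricted eigenvalue factor in the SGL error bound by an exact functional of the design. To first order, the error is determined by small, poorly conditioned sets of covariates and by how many such sets there are. SGL itself can pay the full factor $\kappa^{-2}$, while a local search and one correction step reach the minimax value.

The results are asymptotic, concern exactly sparse parameters, and use $g,s,\sigma,\kappa,K$ for tuning. Condition (A2) is stronger than the restricted strong convexity assumed in [6]. We have not treated designs with unbounded sparse eigenvalues, or groups so large that (A1) fails. We also do not know whether the minimax value can be attained in polynomial time without (A4).

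## References

[1] J. Balogh, R. Morris, and W. Samotij, "Independent sets in hypergraphs," *J. Amer. Math. Soc.*, vol. 28, 2015.

[2] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230, 2018. (The argument of Section 5.3 follows the two mechanisms identified there.)

[3] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.

[4] D. Brzyski, A. Gossmann, W. Su, and M. Bogdan, "Group SLOPE – adaptive selection of groups of predictors," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[5] T. T. Cai, A. R. Zhang, and Y. Zhou, "Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference," *IEEE Trans. Inform. Theory*, vol. 68, 2022.

[6] S. Chatterjee, K. Steinhaeuser, A. Banerjee, S. Chatterjee, and A. Ganguly, "Sparse group Lasso: consistency and climate applications," in *SIAM Int. Conf. on Data Mining*, 2012.

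[7] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, 1992.

[8] Y. Guo, S. Ghosh, H. Weng, and A. Maleki, "A note on the minimax risk of sparse linear regression," arXiv:2405.05344, 2024.

[9] A. Javanmard and A. Montanari, "Debiasing the Lasso: optimal sample size for Gaussian designs," *Ann. Statist.*, vol. 46, 2018.

[10] J. Jin, C.-H. Zhang, and Q. Zhang, "Optimality of graphlet screening in high dimensional variable selection," *JMLR*, vol. 15, 2014.

[11] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[12] Z. Li, Y. Zhang, and J. Yin, "Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption," arXiv:2308.09548, 2023.

[13] D. Saxton and A. Thomason, "Hypergraph containers," *Invent. Math.*, vol. 201, 2015.

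[14] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, 2016.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] C.-H. Zhang and S. S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. Roy. Statist. Soc. B*, vol. 76, 2014.

[17] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inform. Theory*, vol. 57, 2011.
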